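\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Single-Source Cooperative Relaying With and Without Sensing: A Short Proof of Equal Stable Throughput Under One Channel Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a network with one source, one half-duplex relay, and a
destination capable of multi-packet reception (MPR). Salman, El-Keyi,
Nafie, and Hasna showed that, if the channels satisfy two
inequalities, their sensing-based cooperative (SBC) and decision-based
cooperative (DBC) schemes have the same maximum stable throughput,
which they gave in closed form. Their theorem concerns the dominant
system, where an empty relay sends dummy packets. In this paper, we
prove it by adding a fixed multiple of the relay's stability
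constraint to the throughput. One computation covers both schemes,
with no derivatives, concavity, or case distinctions, and it uses only
the first of the two inequalities. Moreover, we show for the same
system that this inequality implies the second one, and that it is
necessary for the two throughputs to agree.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{relay} can raise the throughput of a wireless source
by storing and forwarding the packets that the destination misses. If
the relay senses the channel, it can forward them while the source is
silent. If the destination has multi-packet reception (MPR), the relay
can also forward them while the source is active. Since sensing has a
cost, it is useful to know when MPR makes it unnecessary.

Both mechanisms have been studied at the protocol level. In
\cite{sadek}, the authors introduced relaying in the idle slots of
bursty sources, and in \cite{fanous}, the effect of sensing errors on
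the stable throughput of a cognitive network was examined. The MPR
model goes back to \cite{ghez}, and cooperation over MPR channels was
considered in \cite{rong,pappasMPR}. In \cite{salman16}, a relaying
secondary user interferes with a primary user with an optimized
probability. The queues in such networks interact, and they are
usually decoupled by the dominant system approach of \cite{rao}.

The closest work is that of Salman, El-Keyi, Nafie, and Hasna
\cite{salman}, who proposed a sensing-based cooperative (SBC) scheme
and a decision-based cooperative (DBC) scheme, in which the relay does
not sense. Their main theorem \cite[Theorem~1]{salman} treats the
dominant system with one source. It states that, under two channel
inequalities, the schemes have the same, explicit, maximum stable
throughput. The proof, which is the only earlier one we know, solves a
separate max-min problem for each scheme. For SBC, it differentiates a
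ratio of linear functions to obtain monotonicity. For DBC, it
differentiates a quadratic-over-linear function, appeals to concavity,
and tests the slope at a crossing point. Each problem contributes one
of the inequalities.

In this paper, we do not solve the relay's stability constraint for
the arrival rate, so these ratios play no part in the proof. Instead,
we add the constraint to the throughput with a weight that makes the
relay's choice in a busy slot cancel out. The model, the rate
expressions, the throughput formula, and the optimal transmission
probability are all due to \cite{salman}. Weighting a constraint is
the standard device of weak duality \cite[Ch.~5]{boyd}, and weighted
flow balance is familiar in network stability \cite{tassiulas}. We
contribute the following.
\begin{itemize}
\item We prove \cite[Theorem~1]{salman} for both schemes at once, by
one identity, assuming only the first inequality.
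\item We show that the second inequality follows from the first.
\item We show that, in the same single-source dominant system, SBC has
strictly higher maximum stable throughput than DBC whenever the first
inequality fails.
\end{itemize}

Section~\ref{model} fixes the model. Sections~\ref{SBC} and~\ref{DBC}
recall the two schemes and rederive their stability conditions.
Section~\ref{main} contains the theorem and its proof, and
Section~\ref{end} concludes.

\section{System Model}
\label{model}

We adopt the setting of \cite[Theorem~1]{salman}, in which a source
$s$ owns all time slots and reaches a destination $d$ with the help of
a half-duplex relay $r$.

At the physical layer, the links fade independently of each other, and
the fading is independent and identically distributed across slots.
Let $f_{mn}\in(0,1)$ be the probability that $n$ decodes a packet sent
by $m$ alone, and let $g_{mn}^{I}\in(0,f_{mn})$ be this probability
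when node $I$ transmits as well. We abbreviate
\begin{equation}
\begin{gathered}
T=(1-f_{sd})f_{sr},\qquad a=f_{sd}+T,\qquad b=g_{sd}^{r},\\
f=f_{rd},\qquad g=g_{rd}^{s}.
\end{gathered}
\end{equation}
When the relay listens, a source packet is decoded by the relay alone
with probability $T>0$, and by at least one of $r$ and $d$ with
probability $a$. When the relay transmits, it is decoded with
probability $b$. Note that $0<b<a<1$.

At the medium access layer, packets reach $s$ as an independent
Bernoulli process of rate $\lambda>0$. Each of $s$ and $r$ has an
infinite queue, whose length obeys
\begin{equation}
Q_l^{t+1}=(Q_l^t-Y_l^t)^{+}+X_l^t,\qquad l\in\{s,r\},
\end{equation}
where $X_l^t,Y_l^t\in\{0,1\}$ indicate an arrival and an offered
service in slot $t$. A queue is \emph{stable} if its length converges
in distribution to a finite random variable. We use Loynes' theorem
\cite{loynes}: if $(X_l^t,Y_l^t)_t$ is stationary and ergodic, then,
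for any finite initial length, $Q_l$ is stable when
$\mathbb{E}X_l^t<\mathbb{E}Y_l^t$ and unstable when
$\mathbb{E}X_l^t>\mathbb{E}Y_l^t$.

\section{Sensing-Based Cooperative Scheme}
\label{SBC}

Call a slot \emph{busy} if $Q_s$ is nonempty, and \emph{idle}
otherwise. The SBC scheme has a parameter $p\in[0,1]$ and the
following rules.
\begin{itemize}
\item The source sends its first packet in every busy slot. The packet
leaves $Q_s$ if $d$ or $r$ decodes it, and it joins $Q_r$ if only $r$
does. Acknowledgements are perfect.
\item In a busy slot, the relay transmits with probability $p$ and
listens otherwise.
\item In an idle slot, the relay always transmits.
\end{itemize}
As in \cite{salman}, we work throughout with the \emph{dominant
system}, where a relay that is due to transmit sends a dummy packet if
$Q_r$ is empty. The \emph{maximum stable throughput} is the supremum
of the rates $\lambda$ at which both queues are stable for some $p$.

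\subsection{Stability Analysis}

Owing to the dummy packets, $Q_s$ is a birth-death chain that is
unaffected by $Q_r$. Its service probability is
\begin{equation}
\label{mu}
\mu=(1-p)a+pb.
\end{equation}
It is stable exactly when $\lambda<\mu$, and a slot is then busy with
stationary probability $\rho=\lambda/\mu$. We may take this chain to
be stationary, since it merges with its stationary version after
finitely many slots.

The pair $(X_r^t,Y_r^t)$ depends only on $Q_s^t$ and on the fresh
randomness of slot $t$. Hence, it is stationary and ergodic, with
means
\begin{equation}
\label{rates}
\lambda_r=\rho(1-p)T,\qquad \mu_r=\rho pg+(1-\rho)qf,
\end{equation}
where $q$ is the probability that the relay transmits in an idle slot,
so that $q=1$ here. By Loynes' theorem, stability of both queues
requires
\begin{equation}
\label{stab}
\rho\le1\quad\text{and}\quad\lambda_r\le\mu_r,
\end{equation}
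and it holds if both inequalities are strict.

\section{Decision-Based Cooperative Scheme}
\label{DBC}

In the DBC scheme, the relay cannot tell busy slots from idle ones. In
every slot, it transmits with probability $p$ and listens otherwise.
All other rules and definitions are unchanged. Thus, the analysis
leading to (\ref{mu})--(\ref{stab}) applies with $q=p$.

\section{When MPR Replaces Sensing}
\label{main}

In this section, we prove the theorem of \cite{salman} and then
discuss its hypothesis. The original statement assumes both
(\ref{c1}) and a second inequality, (\ref{c2}) below, so it is
contained in the following one.

\begin{theorem}
\label{th}
In the single-source dominant system, suppose that
\begin{equation}
\label{c1}
f-g\le\frac{b(T+f)}{a}.
\end{equation}
Then the SBC and DBC schemes both have maximum stable throughput
\begin{equation}
\lambda^*=(1-p^*)a+p^*b,\quad\text{where}\quad p^*=\frac{T}{T+g}.
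\end{equation}
\end{theorem}

\begin{proof}
Let $k=(a-b)/(T+g)>0$, so that
\begin{equation}
\label{k}
a-kT=b+kg=\frac{ag+bT}{T+g}=\lambda^*.
\end{equation}
Condition (\ref{c1}) rearranges to $(a-b)f\le ag+bT$, that is,
$kf\le\lambda^*$. Since $\lambda=\rho\mu$ and $q\le1$, whenever
(\ref{stab}) holds we have
\begin{align}
\lambda&\le\rho\mu+k(\mu_r-\lambda_r)\nonumber\\
&=\rho(1-p)(a-kT)+\rho p(b+kg)+(1-\rho)qkf\label{key}\\
&=\rho\lambda^*+(1-\rho)qkf\ \le\ \lambda^*.\nonumber
\end{align}
Conversely, take $p=p^*$ and any $\lambda<\lambda^*$. Then
$\mu=\lambda^*$, so $\rho<1$. Also $(1-p)T=pg$, so
$\mu_r-\lambda_r=(1-\rho)qf>0$. Hence, both queues are stable under
either scheme.
\end{proof}

The proof can be read as follows. Count a packet at the source as one
unit of work, and a packet at the relay as $k$ units. By (\ref{k}), a
busy slot offers $\lambda^*$ units of net service on average, whether
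the relay listens or transmits. Condition (\ref{c1}) says that an idle
slot offers no more, so detecting idle slots cannot raise the
throughput.

In \cite{salman}, the maximum stable throughput is written as
\begin{equation}
\label{maxmin}
\max_{0\le p\le1}\ \min\Big\{\mu,\ \frac{qf\mu}{(1-p)T+qf-pg}\Big\}.
\end{equation}
The proof above evaluates this expression as well. Indeed,
(\ref{stab}) says exactly that $\lambda$ is at most the minimum in
(\ref{maxmin}), and both of its terms equal $\lambda^*$ at $p=p^*$.

Next, we turn to the second inequality of \cite{salman}, namely
\begin{equation}
\label{c2}
f-g\le\frac{(T+g)^2a}{T(a-b)}-(T+2g).
\end{equation}
Adding $T+2g$ and multiplying by $p^*k$ turns it into
$p^*kf+kT\le a$, that is, $p^*kf\le\lambda^*$. Hence, it follows from
(\ref{c1}). We also recover \cite[Lemma~2]{salman}, which states that
(\ref{c2}) alone gives the DBC scheme throughput $\lambda^*$. For
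$q=p\le p^*$ we still have $qkf\le\lambda^*$ in the proof above, for
$p\ge p^*$ we have $\lambda\le\mu\le\lambda^*$, and the achievability
of $\lambda^*$ used no channel condition.\footnote{The concavity in
$p$ that \cite[Appendix~C]{salman} asserts for the second term of
(\ref{maxmin}), with $q=p$, does not always hold. That term has value
$0$ and slope $af/T$ at $p=0$, and value $bf/(f-g)$ at $p=1$, so it is
not concave if $a(f-g)<bT$. As shown here, the lemma is nevertheless
true.}

Finally, a different weight in (\ref{key}) shows that (\ref{c1}) is
the exact condition for the two throughputs to agree.

\begin{proposition}
\label{sharp}
In the single-source dominant system, suppose that (\ref{c1}) fails.
Then the maximum stable throughput of the SBC scheme is $af/(T+f)$,
and that of the DBC scheme is strictly smaller.
\end{proposition}

\begin{proof}
The proof is given in Appendix A.
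\end{proof}

\section{Conclusion}
\label{end}

We have derived the theorem of Salman, El-Keyi, Nafie, and Hasna from
one weighted rate identity that is common to the SBC and DBC schemes.
The identity also determines the scope of the theorem. In the
single-source dominant system, the two schemes have the same maximum
stable throughput if and only if (\ref{c1}) holds.

\section*{Appendix A}
\section*{Proof of Proposition \ref{sharp}}

Let $k_0=a/(T+f)$ and $\lambda_0=af/(T+f)$, so that
$a-k_0T=k_0f=\lambda_0$. The failure of (\ref{c1}) means that
$\delta=\lambda_0-(b+k_0g)>0$. The first two lines of (\ref{key}) are
valid for any nonnegative weight. With the weight $k_0$, they show
that (\ref{stab}) implies
\begin{equation}
\label{second}
\rho\mu\le\rho\lambda_0-\rho p\delta+(1-\rho)q\lambda_0
\le\lambda_0-\rho p\delta.
\end{equation}

For the SBC scheme, take $p=0$ and $\lambda<\lambda_0$. Then
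$\rho<f/(T+f)$, so $\lambda_r=\rho T<(1-\rho)f=\mu_r$ and both queues
are stable. Together with (\ref{second}), this shows that the maximum
stable throughput is $\lambda_0$.

For the DBC scheme, the pairs $(\rho,p)\in[0,1]^2$ with
$\lambda_r\le\mu_r$ form a nonempty compact set, on which $\rho\mu$
attains its maximum. If this maximum were at least $\lambda_0$, then
$\rho>0$ at a maximizer, and (\ref{second}) would force $p=0$. But
then $q=0$ and $\mu_r=0<\rho T=\lambda_r$, a contradiction.
\hfill$\qedsymbol$

\end{document}
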